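# Equilibria of Quality Ladder Games with Many Firms: Uniqueness and Market Structure under Decreasing Returns and an Innovation Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quality ladder game of Pakes and McGuire with $m$ firms, a market of size proportional to $m$, and no entry or exit. We assume that the gain from one more step of quality vanishes at high quality, and that a firm that invests nothing still innovates with positive probability. Firms observe each other's outcomes but not their investments. We prove that for every discount factor, once $m$ is large enough, the game has *exactly one* Nash equilibrium from every initial state, and that it is a symmetric Markov perfect equilibrium. The result allows history-dependent and asymmetric strategies, an unbounded ladder, corner solutions, industry-wide shocks, and initial states with dominant firms. If quality depreciates on average without investment, the long-run Herfindahl index is $O(1/m)$. Thus the link between decreasing returns and fragmentation, which Adlakha, Johari, and Weintraub established for a continuum of firms, holds in every exact equilibrium of this finite game.

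## 1 Introduction

The framework of Ericson and Pakes (1995) is the standard model of industry dynamics, and the quality ladder of Pakes and McGuire (1994) is its leading example. Little is known about the set of equilibria of such games. They can have several Markov perfect equilibria (MPE), and strategies that depend on history may add collusive ones. A computed equilibrium may therefore be one prediction among many.

Adlakha, Johari, and Weintraub (2015), henceforth AJW, work instead with the stationary equilibrium (SE) of a continuum of firms. Under a decreasing returns condition, they show that SE exist, have light tails, and give approximately optimal strategies in large finite games. They conclude that such industries fragment.

That argument leaves the exact equilibria of the finite game unrestricted. In particular, it does not rule out one in which a dominant firm keeps investing because its rivals would react if it slipped. Such a firm earns profits of order $m$, so a reaction of relative size $1/m$ is enough to change its behavior. An approximation with error $o(1)$, or even $O(1/m)$, cannot exclude this.

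We determine the entire equilibrium set of the quality ladder game. We keep the decreasing returns condition of AJW and add an *innovation floor*: the probability of success is positive, though possibly very small, when investment is zero. Our results are as follows.

1. *Uniqueness.* Fix the primitives, including the discount factor, and suppose investments are unobserved. For all large $m$, the game has exactly one Nash equilibrium from each state. It is a symmetric MPE, and no firm above a fixed quality level invests (Theorem 1).

2. *Market structure.* Suppose also that quality depreciates on average without investment. Then the industry fragments from every initial state. In the logit example of AJW with quality exponent $\theta_1<1$, the long-run expected share of the largest firm is $O((\log m)^{\theta_1}/m)$ (Theorem 2).

3. *Approximation.* Suppose further that there are no aggregate shocks, and draw the initial states from an SE. At each fixed date, exact equilibrium actions are within $O(m^{-1/2})$ of SE actions in expectation (Theorem 3).

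Uniqueness can fail for all large $m$ without the floor (Proposition 2).

Section 2 reviews related work, Section 3 defines the model, and Section 4 gives two examples. Sections 5 and 6 state the theorems. Section 7 returns to the examples and Section 8 concludes. The appendices prove the theorems.

## 2 Related Work

Doraszelski and Satterthwaite (2010) prove existence of MPE in the Ericson–Pakes framework and give examples of multiplicity. Besanko et al. (2010) find many equilibria in a model of learning-by-doing, and Borkovsky et al. (2012) find multiplicity in a quality ladder with entry and exit. Abbring et al. (2018, 2026) prove uniqueness within classes of symmetric MPE, in entry and exit games where firms do not choose an investment intensity. Blevins and Jeong (2026) study multiplicity and uniqueness in continuous-time discrete choice games. Höfer et al. (2025) prove uniqueness of symmetric MPE in finite-state, finite-horizon games with short periods. Our horizon is infinite, and we need neither short periods nor impatience.

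Weintraub et al. (2008) and AJW show that mean field strategies are approximate equilibria of large games. Lasry and Lions (2007) and Light and Weintraub (2022) prove uniqueness for continuum models. For finite-horizon diffusion games, Cardaliaguet et al. (2019) and Lacker (2020) prove that exact closed-loop equilibria have mean field limits. Tangpi and Zhang (2026) show that large displacement monotone ergodic diffusion games have a unique open-loop equilibrium of Markovian form. In an open-loop equilibrium rivals do not react to a deviation, and those reactions are the main difficulty here.

Green (1980), Sabourian (1990), Fudenberg et al. (1998), and Al-Najjar and Smorodinsky (2000) show that noise makes small players approximately negligible. Our conclusion is exact, and our firms need not be small.

We borrow two ideas. Lemma 3 is the variance bound on influence from the last two of these papers, and Lemma 4 adapts the monotonicity argument of Lasry and Lions. To our knowledge, the amplification argument of Lemma 5, which turns approximate uniqueness into exact uniqueness, is new. The aim of bounding concentration over all equilibria is due to Sutton (1991).

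## 3 Preliminaries and Definitions

### 3.1 Stochastic Game Model

*States.* There are $m\ge2$ firms and periods $t=0,1,\dots$. Firm $j$ has quality $x_j$ on a ladder that is either $\mathbb Z_+$ or $\{0,\dots,\bar x\}$.

*Actions.* Each firm chooses a success probability $p_j\in[\underline p,\bar p]$ at cost $c(p_j)$. It is *idle* if $p_j=\underline p$.

*Transition dynamics.* After actions are chosen, a depreciation rate $\delta_t$ is drawn, i.i.d. over time, from a finite subset of $[0,1]$. Given $\delta_t$, each firm draws a success $\xi_j\sim\text{Bernoulli}(p_j)$ and a depreciation shock $\eta_j\sim\text{Bernoulli}(\delta_t)$, all independently. Its next quality is the point of the ladder nearest to $x_j+\xi_j-\eta_j$. A constant $\delta_t$ gives the dynamics of AJW, and $\delta_t\in\{0,1\}$ gives the industry-wide shock of Pakes and McGuire.

*Payoffs.* A product of quality $y$ has attraction $w(y)$, and an outside good has attraction $b\ge0$. We write demand in aggregative form, as in Nocke and Schutz (2018). Market shares $s_j(x)$, a *price* $r(x)$ per unit of attraction, and profits $\pi_j(x)$ are defined by
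$$
s_j\,g(s_j)=\frac{w(x_j)\,r}{m},\qquad \frac{br}{m}+\sum_j s_j=1,\qquad \pi_j=m\,\psi(s_j). \tag{1}
$$
The functions $g$ and $\psi$ describe how markups vary with market share. Firm $j$ maximizes the expected sum of $\pi_j-c(p_j)$, discounted by $\beta\in(0,1)$.

*Information.* The *outcome* $(\delta_t,\xi,\eta)$ of each period is public. Actions are not observed.

**Assumption 1 (Regularity).**

1. $0\le\underline p<\bar p<1$, and $c$ is $C^2$ with $c(\underline p)=0$, $c'>0$, and $c''>0$.
2. $w$ is nondecreasing and $w(0)\ge1$.
3. $g$ is $C^1$ and nondecreasing on $[0,1)$, with $g(0)=1$.
4. $\psi$ is $C^2$ on $[0,1]$, with $\psi(0)=0$ and $\psi'(0)=1$.

**Assumption 2 (Decreasing returns).** $w(y+1)-w(y)\to0$ as $y\to\infty$.

**Assumption 3 (Innovation floor).** $\underline p>0$.

Each share in (1) increases with $r$, so (1) has a unique solution. On a finite ladder we extend $w$ as a constant, and Assumption 2 is automatic. The primitives do not depend on $m$. Throughout, $C$ denotes a positive constant that depends only on them.

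### 3.2 Equilibrium

A strategy maps public histories to actions. An *equilibrium* $e$ is an initial state together with a Nash equilibrium of the game from that state. Every MPE is an equilibrium in this sense.

Under Assumptions 1 and 3, the possible histories are the same for all strategies. Hence the continuation of an equilibrium is again an equilibrium. We write $e'$ for the continuation after one period and $e_t$ for the continuation after $t$ periods.

Let $H(v)=\max_p\{pv-c(p)\}$, and let $\phi=H'$ be the maximizer. The function $\phi$ is nondecreasing and Lipschitz. It is $C^1$ on the interval between the two *kinks* $\underline v=c'(\underline p)>0$ and $\bar v=c'(\bar p)$, and it is constant on either side. Equilibrium values and initial actions satisfy
$$
\begin{gathered}
V_j(e)=\pi_j+H(v_j)+\beta\,\mathbb E[V_j(e')\mid\xi_j=0],\qquad p_j=\phi(v_j),\\
v_j=\beta\,\mathbb E[V_j(e')\mid\xi_j=1]-\beta\,\mathbb E[V_j(e')\mid\xi_j=0].
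\end{gathered}\tag{2}
$$

Best replies are unique and, by discounting, continuous in the product topology. The Schauder–Tychonoff theorem therefore gives an equilibrium from every state.

Allowing firms to randomize, or to condition on their own past actions, adds no equilibrium behavior. Given the public history, the private records of different firms are independent. Each firm therefore faces a dynamic program on public histories, whose optimal action is unique.

### 3.3 Price Takers and Stationary Equilibrium

For a function $h$ on the ladder, let $h^p(y)$ be the expected value of $h$ at the next quality, given $y$, $\delta_t$, and success probability $p$. Put $\nabla h=h^1-h^0$.

A *price taker* is a fictitious firm that earns $w(y)r_t$ and whose own shocks do not affect the bounded price process $r_t$. Its value satisfies
$$
U_t(y)=w(y)r_t+H(u_t(y))+\beta\,\mathbb E_tU^0_{t+1}(y),\qquad u_t(y)=\beta\,\mathbb E_t\nabla U_{t+1}(y). \tag{3}
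$$
When the prices are generated by an equilibrium $e$, we write $U(y,e)$ and $u(y,e)$ for these quantities at time 0.

**Definition 1.** Suppose $\delta_t$ is constant. A *stationary equilibrium* is a pair $(\mu,f)$ such that $\mu$ is the optimal policy of a price taker at the constant price $r^*=1/\sum_yf(y)w(y)$, and $f$ is an invariant distribution under $\mu$.

## 4 Preview of Results and Motivating Examples

### 4.1 Dynamic Oligopoly

Consider the main example of AJW. There are $n$ consumers, with $n/m$ fixed. A product of quality $y\in\mathbb Z_+$ sold at $\rho$ gives utility $\theta_1\ln(y+1)+\theta_2\ln(\bar\rho-\rho)$ plus a Gumbel shock, where $\bar\rho$ is income and $\theta_1,\theta_2>0$. Firms have marginal cost $c_0<\bar\rho$ and compete in prices each period. We use the exact profits of this $m$-firm pricing game.

A firm invests $a\in[0,\bar a]$ at a constant unit cost. It succeeds with probability
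$$
\frac{\alpha(a+a_0)}{1+\alpha(a+a_0)},
$$
and its quality depreciates with probability $\delta$. AJW take $a_0=0$.

**Proposition 1.** *Suppose $\theta_1<1$ and $a_0>0$. For all large $m$, the game has exactly one equilibrium from each state. If also $\alpha a_0/(1+\alpha a_0)<\delta$, the long-run expected share of the largest firm is $O((\log m)^{\theta_1}/m)$.*

### 4.2 An Industry without an Innovation Floor

When $\underline p=0$, a success proves that the firm invested. An agreement not to invest can then be enforced among any number of firms.

**Proposition 2.** *There are primitives satisfying Assumptions 1 and 2, with $\underline p=0$, for which the game has at least two symmetric MPE for all large $m$.*

## 5 Theory: Uniqueness

**Theorem 1 (Uniqueness).** *Suppose Assumptions 1–3 hold. There exist $m_0$ and $Y$, depending only on the primitives, such that for every $m\ge m_0$ the game has exactly one equilibrium from each initial state. These equilibria form a symmetric MPE, in which every firm with quality at least $Y$ is idle.*

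### 5.1 Bounded Influence

We first show that all equilibria from nearby states agree up to order $1/m$. Let $\Psi_j(e)=\mathbb E\sum_t\beta^t\pi_j(x_t)$ be the value of firm $j$ before investment costs.

**Proposition 3.** *Suppose Assumptions 1–3 hold. There exist $Y$ and $s_0>0$ such that the following hold for all large $m$ and all equilibria $e,\tilde e$, with initial states $x,\tilde x$.*

*(a) If $|x-\tilde x|_1\le k$, then for all $y$ and $j$,*
$$
\frac{|U(y,\tilde e)-U(y,e)|}{w(y)}+|u(y,\tilde e)-u(y,e)|\le\frac{C(1+k)}m,\qquad|\Psi_j(\tilde e)-\Psi_j(e)|\le C(1+k).
$$

*(b) $|V_j(e)-U(x_j,e)|+|v_j(e)-u(x_j,e)|\le Cw(x_j)^2/m$.*

*(c) Firm $j$ is idle if $x_j\ge Y$ and $s_j\le s_0$.*

The proof combines two estimates. Competition limits how far two industries of approximate price takers can diverge. Noise limits how many firms can be rewarded or punished by that divergence.

### 5.2 Amplification

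These estimates stop at order $1/m$, because one firm's success moves the price by that much. To go further, suppose two equilibria have actions $p$ and $\tilde p$ that differ by a tiny amount. We let the firms play $p+\lambda(\tilde p-p)$, with $\lambda$ so large that the perturbation has a size $\varepsilon$ satisfying
$$
m^{-1}\ll\varepsilon\ll m^{-1/2}.
$$
The upper bound hides the perturbation in the natural noise of the industry, so values respond linearly to it. The lower bound makes it large enough for the competition estimate to apply. That estimate then forces the perturbation to be $o(\varepsilon)$, which is a contradiction. We choose $\varepsilon$ so that the kinks of $\phi$ do not interfere.

We use this argument twice. The first use shows that dominant firms are idle, and the second gives uniqueness.

## 6 Theory: Market Structure and Approximation

**Theorem 2 (Fragmentation).** *Suppose Assumptions 1–3 hold, $\underline p<\mathbb E\delta_t$, and $m\ge m_0$. For every initial state and all $t\ge C\max_jx_{j,0}$, the equilibrium satisfies*
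$$
\mathbb E\sum_js_j(x_t)^2\le\frac Cm,\qquad\mathbb E\max_js_j(x_t)\le\frac{C\,w(\lceil C\log m\rceil)}m.
$$
*The state converges in law to a unique invariant distribution, which satisfies the same bounds.*

AJW show that the SE strategy is nearly a best reply. The next result shows that it is close to what firms do in equilibrium.

**Theorem 3 (Approximation).** *Suppose the assumptions of Theorem 2 hold and $\delta_t$ is constant. Let $(\mu,f)$ be an SE, and draw the initial qualities independently from $f$. Then for all $t$, the equilibrium satisfies*
$$
\mathbb E|r(x_t)-r^*|+\mathbb E\max_j|p_j(x_t)-\mu(x_{j,t})|\le C\beta^{-t/2}m^{-1/2}.
$$

## 7 Examples Revisited

### 7.1 Dynamic Oligopoly

*Proof of Proposition 1.* The pricing game has a unique pure equilibrium (Caplin and Nalebuff 1991). Its first-order conditions give
$$
\rho_j-c_0=\frac{\bar\rho-c_0}{1+\theta_2(1-s_j)}.
$$
Shares are proportional to $(x_j+1)^{\theta_1}(\bar\rho-\rho_j)^{\theta_2}$. After a change of monetary units, (1) therefore holds with
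$$
w(y)=(y+1)^{\theta_1},\quad g(s)=\Big(\frac{1+\theta_2(1-s)}{(1+\theta_2)(1-s)}\Big)^{\theta_2},\quad\psi(s)=\frac{(1+\theta_2)s}{1+\theta_2(1-s)}.
$$
The cost $c(p)$ is proportional to $p/(\alpha(1-p))-a_0$. Assumptions 1–3 hold, and Theorems 1 and 2 apply. ∎

### 7.2 An Industry without an Innovation Floor

*Proof of Proposition 2.* Take the ladder $\{0,1\}$ with $w(0)=1$, $w(1)=2$, $g\equiv1$, $\psi(s)=s$, and $b=0$. Let $\delta=\bar p=1/2$, $c(p)=p/(100(1-p))$, and $\beta=0.999$. It suffices to check one-period deviations.

In the first profile, all firms always choose $\bar p$. A success raises next period's quality with probability $1/2$, and higher quality raises profit by at least $(m-1)/(2m-1)\ge1/3$. Hence $v_j\ge\beta/6>c'(\bar p)=0.04$, and this profile is an MPE.

By symmetry, its value at the state $0$ is $0.99/(1-\beta)=990$. If firm $j$ alone has quality 1, its value is at most $994$. This is because profits lie in $[0,2]$, and two copies of the firm driven by the same shocks merge with probability $1/2$ each period.

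The second profile is the same, except that all firms are idle at the state $0$. From any other state, the next state is $0$ with probability at most $(3/4)^{m-1}$, even given $\xi_j$. At these states $V_j$ and $v_j$ therefore change by $o(1)$, and $\bar p$ remains optimal. At the state $0$ the value is now $1000$. A success there lowers the firm's expected value, so idling is optimal. ∎

## 8 Conclusions

With decreasing returns and an innovation floor, a large quality ladder game with unobserved investment makes a single prediction. Symmetry and the Markov property follow from equilibrium. If idle firms depreciate on average, so does fragmentation.

Three questions remain open.

1. *The number of firms.* Our proof gives no practical bound on $m_0$.
2. *Entry and exit.* We keep the set of firms fixed.
3. *The long run.* Theorem 2 is uniform in time after an initial phase, but Theorem 3 is not. We do not prove that the invariant distribution concentrates on an SE.

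## Appendix A. Preliminary Lemmas

Assumptions 1–3 hold throughout the appendices. We write $P(t)$ for any bound of the form $C(1+t)^C$, $\|\cdot\|_q$ for $L^q$ norms, and $|\cdot|_q$ for vector norms. We put $w_j=w(x_j)$ and $W=\sum_jw_j$. The symbol $\Delta$ denotes a quantity with a tilde minus the same quantity without it.

Let $\omega(y)$ be proportional to
$$
\frac1{1+y}+\sup_z\,\big(w(z+1)-w(z)\big)\min\Big\{1,\frac{1+z}{1+y}\Big\},
$$
scaled so that $\omega(0)=1$. Then $\omega$ decreases to zero, $(1+y)\omega(y)$ is nondecreasing, and $w(y+1)-w(y)\le C\omega(y)$. If $|y'-y|\le t$, it follows that $\omega(y')\le(1+t)\omega(y)$ and $w(y')\le C(1+t)w(y)$.

**Lemma 1.**

*(a) $r\le g(1/2)$, $s_j\le Cw_j/m$, and $|\pi_j-w_jr|\le Cw_j^2/m$.*

*(b) Let $x,\tilde x$ be within sup-distance $t$ of $x^0$, and put $\Lambda=\sum_k|\Delta w_k|$. Then $s_j(x)\le P(t)s_j(x^0)$, and*
$$
|\Delta r|\le\frac{C\Lambda}m,\qquad|\Delta\pi_j|\le C|\Delta w_j|+P(t)s_j(x^0)\Lambda,\qquad-\Delta r\,\Delta W\ge\frac{m(\Delta r)^2}C-P(t)|\Delta r|.
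$$

*Proof.* Let $S$ be the inverse of $s\mapsto sg(s)$. Put $z_j=w_jr/m$ and $S_j'=S'(z_j)=1/(g(s_j)+s_jg'(s_j))$. Then $0<S'_j\le1$ and $z_jS_j'\le s_j\le z_j$. Treating the cases $s_j\le1/2$ and $s_j>1/2$ separately gives
$$
1-S_j'\le Cs_j,\qquad z_j-s_j\le Cz_j^2.
$$
Some firm has share at most $1/m$, so $r\le g(1/2)$. Since $|\psi(s)-s|\le Cs^2$, part (a) follows.

For (b), regard the attractions as real variables and put $Q=b+\sum_kS_k'w_k$. At most one share exceeds $1/2$, so $Q\ge m/C$. Differentiating (1) gives
$$
\frac{\partial r}{\partial w_k}=-\frac{rS_k'}Q,\qquad m\frac{\partial s_j}{\partial w_k}=rS_j'\mathbf 1_{j=k}-\frac{m\,z_jS_j'S_k'}Q.
$$
The absolute elasticities of $r$ sum to at most one, and $S$ has elasticity at most one. Hence $s_j\le P(t)s_j(x^0)$ on the segment joining the two attraction vectors.

Integrating along that segment gives the bounds on $|\Delta r|$ and $|\Delta\pi_j|$. It also gives $\Delta r=-a(\Delta W+\chi)$, where $a=\int r/Q\in(0,C/m]$. Here $|\chi|\le Ct$, because $\sum_k(1-S_k')\le C$. Thus $-\Delta r\Delta W=(\Delta r)^2/a+\chi\Delta r$. ∎

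We realize all processes on one probability space. It carries the initial states, the variables $\delta_t$ and $\eta_{j,t}$, and independent uniform variables $\zeta_{j,t}$ on $[0,1]$. The expectation $\mathbb E_t$ conditions on everything drawn before period $t$.

**Lemma 2.** *Let $r_t,\tilde r_t$ be adapted prices in $[0,g(1/2)]$, and put*
$$
A_t=\sum_{\tau\ge0}\beta^\tau(1+\tau)^3\,\mathbb E_t|\Delta r_{t+\tau}|.
$$

*(a) There is a constant $Y_0\ge1$ such that $u_t(y)\le\underline v$ for $y\ge Y_0$.*

*(b) $|\Delta U_t(y)|\le Cw(y)A_t$, and $|\Delta U_t(y+1)-\Delta U_t(y)|+|\Delta u_t(y)|\le C\omega(y)A_t$.*

*(c) There is a representation*
$$
\Delta U_t(y)=\sum_{\tau\ge0}\sum_{k=0}^{Y_0}\beta^\tau\,\mathbb E_t[h_{t,\tau,k}(y)\,q_{t+\tau,k}].
$$
*Here $|q_{t,k}|\le CA_t$. The functions $h_{t,\tau,k}$ depend only on the depreciation rates, and their increments at $y$ are at most $C(1+\tau)\omega(y)$ in absolute value.*

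*Proof.* Price takers starting at $y$ and $y+1$ can copy each other's success probabilities. With common shocks they stay within one step of each other. Hence $|U_t(y+1)-U_t(y)|\le C\omega(y)$, which gives (a).

Using the same policy against both price processes gives
$$
|\Delta U_t(y)|\le Cw(y)\sum_\tau\beta^\tau(1+\tau)\,\mathbb E_t|\Delta r_{t+\tau}|.\tag{4}
$$
By (3), the same bound holds for $|\Delta u_t(y)|$.

The function $G(v)=H(v)-\underline pv$ is 1-Lipschitz and vanishes for $v\le\underline v$. So (3) can be written as
$$
U_t=r_tw+\sum_{k<Y_0}G(u_t(k))\mathbf 1_{\{k\}}+\beta\,\mathbb E_tU_{t+1}^{\underline p}.
$$
Iterating gives the representation in (c), with $q_{t,k}=G(\tilde u_t(k))-G(u_t(k))$ for $k<Y_0$ and $q_{t,Y_0}=\Delta r_t$. The function $h_{t,\tau,k}$ is the expectation of $\mathbf 1_{\{k\}}$, or of $w$ when $k=Y_0$, after $\tau$ idle steps with the given depreciation rates.

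In the first case, its increments are at most $\mathbf 1_{y\le Y_0+\tau}\le C(1+\tau)\omega(y)$. In the second, the same bound follows from the coupling used for (a). Combining the representation with (4) bounds the increments of $\Delta U_t$. The bound on $\Delta u_t$ follows because $\beta\mathbb E_tA_{t+1}\le A_t$. ∎

Now fix one period, with actions in $[\underline p,\bar p]$, and write $o_j=(\xi_j,\eta_j)$. The *influence* of firm $j$ on a random variable $X$ is
$$
I_j(X)=\max\big|\mathbb E[X\mid\delta,o_j]-\mathbb E[X\mid\delta]\big|,
$$
where the maximum is over the possible values of $(\delta,o_j)$.

**Lemma 3.** $\sum_jI_j(X)^2\le C\,\mathbb EX^2$.

*Proof.* The variables $\mathbb E[X\mid\delta,o_j]-\mathbb E[X\mid\delta]$ are projections of $X$ onto mutually orthogonal subspaces. Each possible value of $(\delta,o_j)$ has probability at least $1/C$. Apply Bessel's inequality. ∎

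## Appendix B. Uniqueness: Proof

### B.1 Stability

A *play* is an initial state together with an adapted process $p_t\in[0,1]^m$. Its successes are $\xi_{j,t}=\mathbf 1\{\zeta_{j,t}\le p_{j,t}\}$. Its prices $r(x_t)$ define $U_t$ and $u_t$ through (3), and its *error* is
$$
B_t=\sum_j\omega(x_{j,t})\,\big|p_{j,t}-\phi(u_t(x_{j,t}))\big|.
$$
Given two plays, define
$$
\begin{gathered}
N^2=m^2\sum_t\beta^t\,\mathbb E(\Delta r_t)^2,\qquad K_t=\sum_j\omega(x_{j,0})\,\mathbf 1\{x_{j,s}\ne\tilde x_{j,s}\text{ for some }s\le t\},\\
R_t(y,p)=H(\tilde u_t(y))-H(u_t(y))-p\,\Delta u_t(y),\qquad\Gamma_t=\sum_j\big[R_t(\tilde x_{j,t},\tilde p_{j,t})-R_t(x_{j,t},p_{j,t})\big].
\end{gathered}
$$
Note that $\|A_t\|_2\le C\beta^{-t/2}N/m$. By convexity of $H$ and Lemma 2(b),
$$
R_t(y,p)\le C\omega(y)A_t\,|p-\phi(\tilde u_t(y))|,\qquad-R_t(y,p)\le C\omega(y)A_t\,|p-\phi(u_t(y))|.\tag{5}
$$

**Lemma 4 (Stability).** *Suppose the initial states differ in at most $J$ coordinates, and by at most 2 in each. Suppose $\|B_t\|_2,\|\tilde B_t\|_2\le B$ for all $t$. Then*
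$$
N^2\le C\Big(m\sum_t\beta^t\,\mathbb E\Gamma_t\Big)^++CN\big(1+J+\sqrt{B+N}\big).\tag{6}
$$
*Moreover, $N\le C(1+J+B)$ and $\mathbb EK_t\le P(t)\beta^{-t/2}(1+J+B)$.*

*Proof.* If firm $j$ has the same quality in both plays, its two copies separate with probability at most $|\Delta p_{j,t}|$. By Lemma 2(b),
$$
\mathbb EK_{t+1}\le\mathbb EK_t+2(1+t)B+Cm\,\mathbb EA_t.
$$
Therefore
$$
\mathbb EK_t\le P(t)\beta^{-t/2}(J+B+N).\tag{7}
$$

Put $Z_t=\sum_j[\Delta U_t(\tilde x_{j,t})-\Delta U_t(x_{j,t})]$. For a function $h$ on the ladder, put
$$
M_t(h)=\sum_j\big[h(\tilde x_{j,t+1})-h^{\tilde p_{j,t}}(\tilde x_{j,t})-h(x_{j,t+1})+h^{p_{j,t}}(x_{j,t})\big].
$$
For every $p$, equation (3) gives
$$
\Delta U_t(y)=w(y)\Delta r_t+R_t(y,p)+\beta\,\mathbb E_t(\Delta U_{t+1})^p(y).
$$
Evaluate this along both plays and sum over firms and periods. Since $\beta^t\mathbb EZ_t\to0$, we obtain
$$
-\sum_t\beta^t\,\mathbb E[\Delta r_t\Delta W_t]=\sum_t\beta^t\,\mathbb E\big[\Gamma_t-\beta M_t(\Delta U_{t+1})\big]-\mathbb EZ_0.\tag{8}
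$$
By Lemma 1(b), the left side is at least $(N^2/C-CN)/m$. By Lemma 2(b), $|\mathbb EZ_0|\le CJN/m$.

To bound the terms in $M_t$, take $h=h_{t+1,\tau,k}$ from Lemma 2(c). Given the past and all depreciation rates, the summands of $M_t(h)$ are independent. The $j$th summand is the centered version of
$$
[h(\tilde x_{j,t+1})-h(\tilde x_{j,t})]-[h(x_{j,t+1})-h(x_{j,t})].
$$
This vanishes unless the copies of firm $j$ have separated by time $t+1$. Its absolute value is at most $P(t)(1+\tau)\omega(x_{j,0})$. Hence
$$
\|M_t(h)\|_2\le P(t)(1+\tau)(\mathbb EK_{t+1})^{1/2}.
$$
Lemma 2(c), the Cauchy–Schwarz inequality, and (7) now give
$$
|\mathbb EM_t(\Delta U_{t+1})|\le P(t)\beta^{-3t/4}\sqrt{J+B+N}\;N/m.
$$
Substituting these bounds in (8) proves (6).

By (5), $\Gamma_t\le CA_t(B_t+\tilde B_t)$, so the first term on the right of (6) is at most $CBN$. Since $N$ is finite, $N\le C(1+J+B)$. The last claim follows from (7). ∎

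### B.2 Bounded Influence

*Proof of Proposition 3.* Let $B^*$ be one plus the supremum of $B_0$ over all equilibria and initial states. It is finite, and it bounds $B_t$ along every equilibrium play. We shall show that
$$
B^*\le C\quad\text{for all large }m.\tag{9}
$$

Consider two equilibria whose states differ in $J$ coordinates, by at most 2 in each. Along their plays, $\Lambda_t\le P(t)K_t$. Lemmas 1, 2, and 4 give
$$
\frac{|\Delta U(y)|}{w(y)}+|\Delta u(y)|\le\frac{C(J+B^*)}m,\qquad|\Delta\Psi_j|\le C\big(\omega(x_j)+s_j(J+B^*)\big).\tag{10}
$$

*Firms of high quality.* Put
$$
\gamma_j(e)=\beta\,\mathbb E[\Psi_j(e')\mid\xi_j=1]-\beta\,\mathbb E[\Psi_j(e')\mid\xi_j=0].
$$
By (10), $|\gamma_j|\le C(\omega(x_j)+s_jB^*)$. If firm $j$ deviates and idles forever, it pays nothing. By telescoping, it then earns
$$
\Psi_j(e)-\mathbb E\sum_t\beta^t\big(p_j(e_t)-\underline p\big)\gamma_j(e_t),
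$$
where the expectation is taken under the deviation. This is at most $V_j(e)$. Hence $0\le\Psi_j-V_j\le\sum_t\beta^t\max|\gamma_j(e_t)|$, with the maximum over histories of length $t$. Applying this bound to each $e'$ gives
$$
|v_j(e)|\le\sum_{t\ge0}\beta^t\max|\gamma_j(e_t)|\le C\big(\omega(x_j)+s_jB^*\big).\tag{11}
$$
For a large constant $Y\ge Y_0$, every firm with $x_j\ge Y$ therefore has $v_j\le\underline v/2+Cs_jB^*$, and so $p_j-\underline p\le Cs_jB^*$. Shares sum to at most one. These firms thus contribute at most $C\omega(Y)B^*$ to $B_0$. Fix $Y$ so that this is at most $B^*/3$.

*Firms of low quality.* Fix $y$ and $\delta$. Regard $X(o)=mU(y,e')/w(y)$ as a function of $o=(o_1,\dots,o_m)$. With $C$ as in (10), put
$$
X_1(o)=\min_{\hat o}\big[X(\hat o)+C\,\#\{k:o_k\ne\hat o_k\}\big].
$$
Changing one coordinate changes $X_1$ by at most $C$, and (10) gives $0\le X-X_1\le CB^*$. Applying Lemma 3 to $X-X_1$ yields numbers $\iota_j(y,e)\ge0$ with
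$$
I_j(U(y,e'))\le\frac{Cw(y)}m\big(1+B^*\iota_j(y,e)\big),\qquad\sum_j\iota_j(y,e)^2\le1.
$$

Compare (2) with (3). The function $e\mapsto U(x_j,e)$ satisfies firm $j$'s Bellman equation up to an error of at most
$$
|\pi_j-w_jr|+\max_{|y-x_j|\le1}I_j(U(y,e')).
$$
Iterating that equation bounds $|V_j-U(x_j,e)|$. Conditioning on $\xi_j$, each of whose values has probability at least $1/C$, then bounds $|v_j-u(x_j,e)|$. The result is
$$
|V_j-U(x_j,e)|+|v_j-u(x_j,e)|\le\frac{Cw_j^2}m\sup_\sigma\mathbb E^\sigma\sum_t\beta^t(1+t)^2\big(1+B^*\iota_{j,t}\big).\tag{12}
$$
Here $\sigma$ ranges over the strategies of firm $j$, and $\iota_{j,t}=\max_{|y-x_{j,t}|\le1}\iota_j(y,e_t)\le1$.

Fix $T$. Up to time $T$, the law under any $\sigma$ has density at most $C^T$ with respect to the equilibrium law. For $t\le T$, the sum of $\iota_{j,t}$ over firms with $x_j<Y$ is at most $(Y+T+1)\sqrt m$. These firms therefore contribute at most
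$$
Cw(Y)^2\Big(1+B^*\Big[\frac{C^T(Y+T+1)}{\sqrt m}+\sum_{t>T}\beta^t(1+t)^2\Big]\Big)
$$
to $B_0$. Taking first $T$ and then $m$ large makes this at most $C+B^*/3$.

Thus $B^*\le C+2B^*/3$, which proves (9). Part (a) follows from (10), by passing through equilibria at intermediate states. Part (b) follows from (12), and part (c) from (11). ∎

### B.3 Amplification

Fix $Y$ and $s_0$ as in Proposition 3, and call a firm *small* if its quality is below $Y$. By Lemma 1(a), for large $m$ a firm with share above $s_0$ has quality at least $2\sqrt m$.

Call a pair of equilibria $(e,\tilde e)$ *$k$-close* if $|x-\tilde x|_1\le k$, and $x_j=\tilde x_j$ unless both are at least $\sqrt m-k$. For fixed $k$ and large $m$, the two equilibria have the same small firms. We write $\partial$ for a quantity at $\tilde e$ minus the same quantity at $e$. Put $d_j=\partial p_j$ for small firms and $d_j=0$ for the others.

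Given $\lambda\ge0$, we move the pair forward one period as follows.

- Depreciation shocks are the same in both games.
- A small firm has the same success $\mathbf 1\{\zeta_j\le p_j+\lambda d_j\}$ in both games.
- Any other firm has success $\mathbf 1\{\zeta_j\le p_j\}$ in $e$ and $\mathbf 1\{\zeta_j\le\tilde p_j\}$ in $\tilde e$.

Call the resulting pair $(e',\tilde e')$ a *successor*, and write $\mathbb E^\lambda$ for the expectation over it. Primes denote quantities at the successor. Under $\mathbb E^0$, $e'$ has its equilibrium law. Under $\mathbb E^1$, $\tilde e'$ has its equilibrium law.

By Proposition 3(c), a firm's two successes can differ only if its share exceeds $s_0$ in one of the games. Hence successors of $k$-close pairs are $(k+k_0)$-close, where $k_0=\lceil2/s_0\rceil$.

**Lemma 5 (Amplification).** *Fix $k$. For each $m$ in a sequence tending to infinity, let $(e,\tilde e)$ be a $k$-close pair and let $0<D\le C/m$. Suppose that for each fixed $t$ and all large $m$, uniformly over $t$-step successors,*
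$$
|\partial U(y)|+|\partial u(y)|\le P(t)w(y)D,\qquad|\partial V_j|+|\partial v_j|\le P(t)w_j^2D\ \text{ if }x_j=\tilde x_j,\qquad\Lambda=o(mD).\tag{13}
$$
*Then $|d|_1=o(mD)$ at the initial pair. Here $P$ may depend on $k$.*

*Proof.* The symbols $O$ and $o$ refer to $m\to\infty$. They are uniform over successors within any fixed number of steps, and over qualities below any fixed bound. Sums over firms in Step 1 are restricted to such qualities. By (13) and Lemma 1, $d_j=O(D)$, $\partial r=o(D)$, and $\partial\pi_j=o(D)$.

The density of $\mathbb E^\lambda$ with respect to $\mathbb E^0$ is
$$
L^\lambda=\prod_j(1+\lambda\ell_j),\qquad\ell_j=\frac{d_j(\xi_j-p_j)}{p_j(1-p_j)}.
$$
Distinct monomials in this product are orthogonal under $\mathbb E^0$. So whenever $|\lambda d|_2\le1$,
$$
\|L^\lambda-1\|_2\le C|\lambda d|_2,\qquad\Big\|L^\lambda-1-\lambda\sum_j\ell_j\Big\|_2\le C|\lambda d|_2^2.\tag{14}
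$$
Write $L=L^1$. Since $|d|_1=O(mD)=O(1)$, we have $\|L-1\|_\infty=O(mD)$. Together with (14), this gives $\|L-1\|_4=O(m^{3/4}D)$.

Put $F(y)=U'(y)-\mathbb E^0[U'(y)\mid\delta]$. McDiarmid's (1989) inequality says that a function of $m$ independent coordinates, each of which moves it by at most $a$, deviates from its mean by $z$ or more with probability at most $2\exp(-2z^2/(ma^2))$. Given $\delta$, Proposition 3(a) allows $a=O(1/m)$. Hence $\|F(y)\|_4=O(m^{-1/2})$.

*Step 1: Firms and price takers perceive the same difference.* We claim that
$$
\sum_j|\partial v_j-\partial u(x_j)|=o(mD).\tag{15}
$$
Put $n_j=\partial V_j-\partial U(x_j)$ and $X_y=L\,\partial U'(y)+(L-1)F(y)$. Then $\|X_y\|_2=O(m^{1/4}D)$, so Lemma 3 gives $\sum_jI_j(X_y)=o(mD)$.

Let a star denote conditioning on $(\delta,o_j)$, and let $y$ be the resulting next quality of firm $j$. Then
$$
\mathbb E^1_*\tilde V_j'-\mathbb E^0_*V_j'=\mathbb E^0_*n_j'+\big[\mathbb E^1_*\tilde U'(y)-\mathbb E^0_*U'(y)\big]+(\mathbb E^1_*-\mathbb E^0_*)\big(\tilde V_j'-\tilde U'(y)\big).
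$$
The conditional density is $L/(1+\ell_j)$. The last term is therefore $O(|d|_2/m)=o(D)$, by Proposition 3(b). The bracket equals $\mathbb E^0_*X_y+O(Dm^{-1/2})$. If we condition only on $\delta$, the same bracket equals $\mathbb E^0[X_y\mid\delta]$. The two versions of the bracket thus differ by at most $I_j(X_y)+o(D)$.

For $i\in\{0,1\}$, define
$$
\alpha_j(i)=\beta\big(\mathbb E^1[\tilde V_j'\mid\xi_j=i]-\mathbb E^0[V_j'\mid\xi_j=i]\big)-\beta\big(\mathbb E^1(\tilde U')^i(x_j)-\mathbb E^0(U')^i(x_j)\big).
$$
Averaging the preceding estimates over $\delta$ and $\eta_j$ gives
$$
\sum_j\big|\alpha_j(i)-\beta\,\mathbb E^0[n_j'\mid\xi_j=i]\big|=o(mD).\tag{16}
$$
By definition, $\partial v_j-\partial u(x_j)=\alpha_j(1)-\alpha_j(0)$. Now expand $H$ to first order in (2) and (3), using $\phi(u(x_j))=p_j+O(1/m)$. This gives
$$
n_j=p_j\alpha_j(1)+(1-p_j)\alpha_j(0)+o(D).
$$
Hence $\sum_j|n_j-\beta\mathbb E^0n_j'|=o(mD)$.

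Let $\nu(t,y)$ be the limit superior, as $m\to\infty$, of the maximum of $(mD)^{-1}\sum_{x_j\le y}|n_j|$ over $t$-step successors. We have shown that $\nu(t,y)\le\beta\nu(t+1,y+1)$. By (13), $\nu(t,y)\le P(t)w(y)^2$. So $\nu\equiv0$, and (16) gives (15).

*Step 2: The choice of scale.* Fix $T$. Let $(e_t^\lambda,\tilde e_t^\lambda)$ be the process of successors with parameter $\lambda$, so that $e_t^0$ is the equilibrium path of $e$. Let $\operatorname{dist}(v)$ be the distance from $v$ to the nearer kink.

Consider the scales $\varepsilon=m^{-4/5}(\log m)^{3i}$ for integers $1\le i\le\sqrt{\log m}$. The intervals $[\varepsilon/\log m,\ \varepsilon\log m]$ are disjoint. There are at most $TY$ variables $u(y,e_t^0)$ with $t<T$ and $y<Y$. So for at least one of these scales, the event
$$
\operatorname{dist}(u(y,e_t^0))\notin[\varepsilon/\log m,\ \varepsilon\log m]\quad\text{for all }t<T,\ y<Y\tag{17}
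$$
has probability $1-o(1)$.

Fix such an $\varepsilon$, and put $\lambda=\varepsilon/D$ and $\Theta=m\varepsilon$. Then $\lambda\to\infty$, $\Theta\to\infty$, and $\sqrt m\,\varepsilon\to0$. In particular, $p_j+\lambda d_j\in(0,1)$ for large $m$. By (14), the laws of the first $T$ steps with parameters $\lambda$ and $0$ differ by $o(1)$ in total variation. So (17) also holds for $e_t^\lambda$ with probability $1-o(1)$.

*Step 3: The amplified play.* The *amplified play* starts at the state of $e$. It uses $\hat p_t=p(e_t^\lambda)+\lambda d_t$ for $t<T$, and it follows the equilibrium $e_T^\lambda$ afterward. Up to time $T$, its state $\hat x_t$ is the state of $e_t^\lambda$. Let $\hat U_t$ and $\hat u_t$ be its price-taker values.

Put $\bar U=U+\lambda\partial U$ and $\bar u=u+\lambda\partial u$, evaluated at $(e_t^\lambda,\tilde e_t^\lambda)$. Conditionally on $\delta$,
$$
\begin{aligned}
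&\mathbb E^\lambda\bar U'(y)-\mathbb E^0U'(y)-\lambda\big(\mathbb E^1\tilde U'(y)-\mathbb E^0U'(y)\big)\\
&\qquad=\mathbb E^0\big[\big(L^\lambda-1-\lambda(L-1)\big)F(y)\big]+\lambda\,\mathbb E^0\big[(L^\lambda-L)\,\partial U'(y)\big].
\end{aligned}
$$
By (14), this is $O(\sqrt m\,\varepsilon^2)=o(\varepsilon)$. We also have $\lambda\partial r=o(\varepsilon)$ and
$$
H(\bar u)=H(u)+\lambda\big(H(\tilde u)-H(u)\big)+O(\varepsilon^2).
$$
So for $t<T$, the pair $(\bar U,\bar u)$ satisfies (3) for the amplified play, up to errors $o(\varepsilon)$.

At time $T$ we have $|\hat U_T(y)-\bar U_T(y)|=\lambda|\partial U(y)|\le P(T)w(y)\varepsilon$. The Bellman operator contracts by $\beta$, so backward induction gives
$$
|\hat u_t(y)-\bar u_t(y)|\le\big(P(T)\beta^{T-t}+o(1)\big)\varepsilon\qquad(t<T,\ y<Y).\tag{18}
$$

*Step 4: Comparing the two plays.* Apply Lemma 4, with $J=0$, to the equilibrium play of $e$ and the amplified play. From here on, $\Delta$ refers to these two plays.

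For $t<T$, Proposition 3(b), (13), and (18) show that every small firm in the amplified play has $|\hat p_j-\phi(\hat u_t(\hat x_j))|\le P(T)\varepsilon$. All other terms in the errors of the two plays are terms in the error of some equilibrium, so by (9) they total at most $C$. We may thus take $B=P(T)\Theta$. It follows that
$$
N\le P(T)\Theta,\qquad\text{and for }t<T,\quad\|A_t\|_2=O(\varepsilon),\quad\mathbb EK_t=O(\Theta).
$$

We now bound $\Gamma_t$ more sharply. For $t\ge T$, (5) and (9) give $\Gamma_t\le CA_t$. For $t<T$, call firm $j$ *matched* if $x_{j,t}=\hat x_{j,t}<Y$.

By (5) and (9), the unmatched firms contribute at most $CA_t+O(\varepsilon)A_tK_t$. Since $K_t\le m$, we have $\|K_t\|_2=O(m\sqrt\varepsilon)$. Their expected contribution is therefore $o(m\varepsilon^2)$.

A matched firm of quality $y$ contributes $-(\hat p_j-p_j)\Delta u_t(y)$. Put
$$
a_1=u(y,e_t^\lambda)-u(y,e_t^0),\qquad a_2=\lambda\big(u(y,\tilde e_t^\lambda)-u(y,e_t^\lambda)\big).
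$$
Then $|\Delta u_t(y)-a_1-a_2|$ is bounded by (18). In particular, $\|a_1\|_2=O(\varepsilon)$, while $a_2=O(\varepsilon)$ pointwise.

Let $\kappa_1\ge0$ be the slope of $\phi$ between $u(y,e_t^0)$ and $u(y,e_t^\lambda)$. Let $\kappa_2\ge0$ be its slope between $v_j(e_t^\lambda)$ and $v_j(\tilde e_t^\lambda)$. If two endpoints coincide, use the right derivative. By Proposition 3(b),
$$
\hat p_j-p_j=\kappa_1a_1+\kappa_2a_2+\kappa_2\lambda\big(\partial v_j-\partial u(y)\big)+O(1/m).
$$
For a suitable $\kappa\in\{\kappa_1,\kappa_2\}$, the first two terms differ from $\kappa(a_1+a_2)$ by
$$
\chi_j=|\kappa_1-\kappa_2|\min\{|a_1|,|a_2|\}.
$$

We claim that $\|\max_j\chi_j\|_2=o(\varepsilon)$. With probability $1-o(1)$, (17) holds for both $e_t^0$ and $e_t^\lambda$, and $|a_1|\le\varepsilon\sqrt{\log m}$ for every $y<Y$. On this event there are only two cases for the values $u(y,e_t^0)$ and $u(y,e_t^\lambda)$.

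- Both are within $\varepsilon/\log m$ of the same kink. Then $|a_1|\le2\varepsilon/\log m$.
- Both are farther than $\varepsilon\log m$ from the kinks. Then all four endpoints lie in an interval of length $o(1)$ that contains no kink, so $\kappa_1-\kappa_2=o(1)$.

In both cases $\chi_j=o(\varepsilon)$. Off this event, $\chi_j\le C|a_2|=O(\varepsilon)$. This proves the claim.

Combining the claim with (15) and (18), we can write $\hat p_j-p_j=\kappa\Delta u_t(y)+\rho_j$, where $\kappa\ge0$ and
$$
\Big\|\sum_{j\text{ matched}}|\rho_j|\Big\|_2\le\big(P(T)\beta^{T-t}+o(1)\big)\Theta.
$$
Since $\kappa\ge0$, the matched firms contribute at most $CA_t\sum_j|\rho_j|$ to $\Gamma_t$. Summing over periods and using $\|A_t\|_2\le C\beta^{-t/2}N/m$ gives
$$
m\sum_t\beta^t\,\mathbb E\Gamma_t\le\big(P(T)\beta^{T/2}+o(1)\big)\Theta^2.
$$
The other term in (6) is $O(\Theta^{3/2})$. Hence $N\le(P(T)\beta^{T/4}+o(1))\Theta$.

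At time 0 we have $a_1=0$ and $|\Delta u_0(y)|\le CN/m$. So (18) gives
$$
\limsup_{m\to\infty}\ \max_{y<Y}\frac{|\partial u(y)|}D\le P(T)\beta^{T/4}
$$
at the initial pair. The left side does not depend on $T$, so it is zero. Finally, $|d_j|\le C|\partial v_j|$, and (15) gives $|d|_1=o(mD)$. ∎

### B.4 Proof of Theorem 1

*Dominant firms are idle.* For $k$-close pairs, take $D=1/m$. The first two bounds in (13) follow from Proposition 3(a) and (b). The third holds because the states of a $t$-step successor differ by at most $k+k_0t$ steps, all at qualities where $\omega=o(1)$. By Lemma 5, $|d|_1\to0$ uniformly over $k$-close pairs, for each fixed $k$.

For such a pair and any firm $j$,
$$
\partial\Psi_j=\partial\pi_j+\beta\,\mathbb E^1\partial\Psi_j'+\beta(\mathbb E^1-\mathbb E^0)\Psi_j'.
$$
The first term is $O(\Lambda)=o(1)$. By Proposition 3(a), changing one success changes $\Psi_j'$ by at most $C$. So the last term is $O(|d|_1)=o(1)$.

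Let $\Phi(k)$ be the limit superior, as $m\to\infty$, of the supremum of $|\partial\Psi_j|$ over firms and $k$-close pairs. We have shown that $\Phi(k)\le\beta\Phi(k+k_0)$. Proposition 3(a) gives $\Phi(k)\le C(1+k)$. Hence $\Phi\equiv0$.

If $x_j\ge\sqrt m$, two continuations that differ only in $\xi_j$ are 1-close. Thus $\gamma_j=o(1)$, uniformly over such firms and all equilibria. We also have $|\gamma_j|\le C$ at every state. The first inequality in (11) now gives $v_j=o(1)$ whenever $x_j\ge2\sqrt m$. This includes every firm with share above $s_0$. Together with Proposition 3(c), it shows that for large $m$, in every equilibrium, all firms with $x_j\ge Y$ are idle.

*The equilibrium is unique.* Consider pairs of equilibria with a common initial state. Only small firms invest, so the successors of such a pair also have a common state. Let $D$ be the supremum of $|d|_1/m$ over all such pairs. Proposition 3(a) and (b) give $D\le C/m$.

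By Proposition 3, changing one success changes $U'(y)$ by at most $Cw(y)/m$. If the success is not that of firm $j$, it changes $V_j'$ by at most $Cw_j^2/m$. Replacing $\mathbb E^0$ by $\mathbb E^1$ therefore changes the expectations in (3) by at most $Cw(y)D$, and those in (2) by at most $Cw_j^2D$. Subtracting the Bellman equations gives
$$
|\partial U(y)|\le\beta\max|\partial U'(y')|+Cw(y)D,\qquad|\partial V_j|\le\beta\max|\partial V_j'|+Cw_j^2D.
$$
The maxima are over successors and over $|y'-y|\le1$.

Iterating gives $|\partial U(y)|\le Cw(y)D$ and $|\partial V_j|\le Cw_j^2D$. The same bounds follow for $\partial u(y)$ and $\partial v_j$. Thus (13) holds, with $\Lambda=0$.

Suppose $D>0$ for infinitely many $m$. For these $m$, choose pairs with $|d|_1\ge mD/2$. This contradicts Lemma 5. So $D=0$ for all large $m$, and all equilibria from a given state prescribe the same initial actions.

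Every continuation is an equilibrium, so actions at every history are determined by the current state. The equilibrium is therefore unique and Markov. Relabeling the firms maps equilibria to equilibria, so it is symmetric. ∎

## Appendix C. Market Structure and Approximation: Proofs

*Proof of Theorem 2.* For an idle firm, $\mathbb E(\xi_j-\eta_j)<0$. Choose $\kappa>0$ so that $\varrho=\mathbb E\exp(\kappa(\xi_j-\eta_j))<1$. Firms of quality at least $Y$ are idle, so
$$
\mathbb E\exp(\kappa x_{j,t+1})\le\varrho\,\mathbb E\exp(\kappa x_{j,t})+\exp(\kappa Y).
$$
Thus $\mathbb E\exp(\kappa x_{j,t})\le C$ for $t\ge C\max_jx_{j,0}$. For these $t$, we have $\mathbb Ew_j^2\le C$, and for every $y$,
$$
\mathbb E\max_jw_j\le w(y)+Cm\exp(-\kappa y).
$$
Take $y=\lceil\kappa^{-1}\log m\rceil$. Both bounds then follow from $s_j\le Cw_j/m$.

The laws of $x_t$ are tight. The state $0$ can be reached from every state, and it repeats with positive probability. The chain therefore converges in law to a unique invariant distribution. The bounds pass to the limit because shares are bounded. ∎

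*Proof of Theorem 3.* We have $r^*\le1$, so by Lemma 2(a), $\mu$ is idle at qualities of at least $Y_0$. Since $\underline p<\delta$, the balance equations show that $f$ has a geometric tail.

Let $\tilde x_t$ be the play in which all firms follow $\mu$ from the same random initial state as the equilibrium. At each date, its coordinates are independent with law $f$. By (1),
$$
\frac{r(b+W)}m=1+\sum_j(z_j-s_j),\qquad0\le z_j-s_j\le\frac{Cw_j^2}{m^2}.
$$
Hence $\|r(\tilde x_t)-r^*\|_2\le Cm^{-1/2}$ for all $t$. Comparing these prices with the constant $r^*$ in Lemma 2(b) gives $\|\tilde B_t\|_2\le C\sqrt m$.

The equilibrium play has $B_t\le C$ by (9), so Lemma 4 gives $N\le C\sqrt m$. It follows that
$$
\|r(x_t)-r^*\|_2\le C\beta^{-t/2}m^{-1/2}.
$$
Lemma 2(b) gives the same bound for $\|\sup_y|\phi(u(y,e_t))-\mu(y)|\,\|_2$. By Proposition 3(b), a small firm's action is within $C/m$ of $\phi(u(x_{j,t},e_t))$. Every other firm is idle both in equilibrium and under $\mu$. ∎
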